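# On Rearranging the Complexities in Minimum Complexity Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chi and Geman observed that weak consistency of a minimum complexity estimator survives every permutation of the complexities. We ask what the best permutation can achieve, in regression with a known design distribution and an arbitrary square-integrable response. Fix a countable dense dictionary and complexities satisfying their tail condition. Suppose that some dictionary-valued estimator is always $L^2$ consistent, and is also consistent in countably many other metrics, on classes containing the dictionary. We prove that one permutation gives the minimum complexity estimator all of these properties, almost surely. For suitably dense dictionaries, we characterize the attainable functionals and separable Banach norms. For bounded responses and dictionaries, membership in countably many closed convex sets can be decided in the limit, on an enlarged dictionary, without increasing the index of resolvability. Under the uniform design, this fails for a nonconvex compact set.**

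***Index Terms*—Consistency, first return recovery, minimum complexity estimation, nonparametric regression, weak topology.**

## I. Introduction

A minimum complexity estimator picks, from a countable dictionary, the function that best balances fit against code length. Barron and Cover [1], [2] proved such estimators consistent under summability conditions on the lengths. Chi and Geman [3] noticed that these conditions do not see which function gets which length. They showed that convergence in measure is likewise indifferent to the assignment, while convergence in $L^2$ is not.

How much, then, can a good assignment achieve? Could a permutation of the lengths make the estimator converge uniformly, or together with its derivatives? Could it make the estimator eventually monotone exactly when the regression is monotone? There is reason for doubt. One assignment must serve every sample size, and every function in the dictionary, however wild, must receive a finite length. Moreover, squared error takes no account of any distance but its own.

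We show that, for a known design distribution, a permutation can reproduce the convergence properties of any competing estimator with values in the dictionary. The competitor must be $L^2$ consistent for every square-integrable response, and the properties must be expressed by countably many pseudometrics whose domains contain the dictionary.

Section II fixes notation and reviews earlier work. Section III states the results, and the Appendix proves them. The general results concern existence and give no rates. The last two propositions, for bounded regression, examine whether a rate bound has to be given up.

## II. Complexities, Tests, and First Returns

Fix the distribution $P_X$ of a random variable $X$ in $[0,1]$. Write $L^2$ for $L^2([0,1],P_X)$ and $\|\cdot\|$ for its norm. A *response* is any $Y$, jointly distributed with $X$, such that $EY^2<\infty$. Its regression is $h(x)=E(Y|X=x)$. The data are $n$ independent copies of $(X,Y)$, and $E_n$ denotes the sample average.

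A *dictionary* is a countable set $\Gamma\subset L^2$, with a Borel version fixed for each member. A *complexity function* is a map $L:\Gamma\to\{1,2,\ldots\}$ satisfying the tail condition of [3],

$$\sum_{f\in\Gamma}e^{-\epsilon L(f)}<\infty\qquad\text{for every }\epsilon>0.\tag{1}$$

The estimator $\hat h_n$ is any minimizer over $\Gamma$ of

$$L(f)/n+E_n(Y-f(X))^2.\tag{2}$$

A *rearrangement* of $L$ is a function $L\circ\sigma$, where $\sigma$ is a permutation of $\Gamma$.

For $b>0$, let $\mathcal F_b=\{f\in L^2:|f|\le b\}$. When $|Y|\le b$ and $\Gamma\subset\mathcal F_b$, Barron [2] showed that $E\|\hat h_n-h\|^2=O(R_n(h))$, where

$$R_n(h)=\min_{f\in\Gamma}\{\|f-h\|^2+L(f)/n\}$$

is the index of resolvability. For $\Gamma$ dense in $L^2$ and $EY^4<\infty$, Chi and Geman [3] obtained almost sure convergence in $P_X$-measure for every $L$. They used functions with tall, narrow spikes to show that $L^2$ convergence can fail. They restored it by multiplying $L(f)$ by a factor that grows with the second and fourth moments of $f$.

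A separate literature asks what can be learned when the procedure may be designed freely. Le Cam and Schwartz [4] gave a topological criterion for the existence of consistent estimators. Dembo and Peres [5] related tests with finitely many errors to $F_\sigma$ sets; see Ermakov [6] and Boeken *et al.* [7] for later versions. Lemma 4 below adapts their necessity argument. The norming condition in Proposition 3 is the known criterion, due to Vinokurov, Petunin, and Plichko, for regularizing a deterministic linear inverse problem (see [8]). Our contribution is that these conditions suffice for the particular rule (2), with its dictionary and its list of complexities prescribed.

The closest construction comes from real analysis. Given a dense sequence in a metric space, the *first return route* to a point consists of the terms that are nearer to it than all their predecessors. Darji and Evans [9] proved that, on a compact space, every Baire class one function is the limit of its values along the routes of a suitable sequence. Lecomte [10] extended this to countable unions of totally bounded sets, and showed that it fails in some Polish spaces.

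We borrow two devices from this work: preceding each point by finitely many others that keep it off unwanted routes, and settling conflicts lexicographically. An infinite-dimensional $L^2$ is not a countable union of totally bounded sets, so those theorems do not apply. We use instead the fact that comparing two squared errors defines a half-space, which makes weak compactness sufficient.

## III. What Can a Rearrangement Achieve?

In the first three propositions, $\Gamma$ is dense in $L^2$ and $L$ is any complexity function on $\Gamma$. The rearrangements may depend on $P_X$, but not on $n$ or on the response.

*Proposition 1:* For $i=1,2,\ldots$, let $\rho_i$ be a pseudometric on a set $\mathcal H_i$ with $\Gamma\subset\mathcal H_i\subset L^2$. Suppose that some $\Gamma$-valued estimator $\tilde h_n$ satisfies, in probability and for every response,

$$\|\tilde h_n-h\|\to0,\qquad \rho_i(\tilde h_n,h)\to0\ \text{ for each $i$ with }h\in\mathcal H_i.\tag{3}$$

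Then there is a rearrangement of $L$ under which $\hat h_n$ satisfies (3) almost surely, for every response.

No regularity is asked of the classes, and the pseudometrics need have no relation to squared error. Here is a concrete case.

*Corollary:* Let $P_X$ be Lebesgue measure and let $\Gamma$ be the polynomials with rational coefficients. Under a single rearrangement of $L$, for every response, $\hat h_n\to h$ almost surely in each of the spaces $C^k[0,1]$ and $W^{k,q}[0,1]$ that contains $h$. Here $k\ge0$ is any integer and $q\ge1$ is any rational.

Which modes of convergence are available, then? Consider first estimating a quantity $T(h)$ by $T(\hat h_n)$.

*Proposition 2:* Let $T$ map $L^2$ into a separable metric space $(Z,d)$. Suppose that $\Gamma$ is dense in $L^2$ for the metric $\|f-g\|+d(T(f),T(g))$. The following are equivalent.

a) Some $Z$-valued estimator converges to $T(h)$ in probability, for every response.

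b) For each open $O\subset Z$, the set $T^{-1}(O)$ is a countable union of weakly compact sets.

c) Under some rearrangement of $L$, $\|\hat h_n-h\|\to0$ and $T(\hat h_n)\to T(h)$ almost surely, for every response.

The density assumption is necessary for c). Dictionaries satisfying it always exist, because the graph of $T$ is separable.

For example, let $F$ be weakly closed, and let $\Gamma$ contain a dense subset of $F$. The indicator of $F$ satisfies b), since the complement of $F$ is a countable union of closed balls. After rearrangement, $\hat h_n$ is therefore eventually inside $F$ if $h\in F$, and eventually outside otherwise. This covers monotonicity, convexity, and the condition $\|h\|\le1$.

In infinite dimensions, however, no estimator decides the condition $\|h\|\ge1$ for every response. Otherwise b) would make the unit sphere a countable union of weakly compact sets. Such subsets of the sphere are norm compact, so this contradicts Baire's theorem.

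For norms the criterion is geometric.

*Proposition 3:* Let $B$ be a separable Banach space continuously embedded in $L^2$, and suppose that $\Gamma$ is a dense subset of $B$. Let $D$ be the closed unit ball of $B$, and $\overline D$ its closure in $L^2$. The following are equivalent.

a) Some $B$-valued estimator converges to $h$ in $B$, in probability, for every response with $h\in B$.

b) $\overline D\cap B$ is bounded in $B$.

c) Under some rearrangement of $L$, for every response, almost surely $\hat h_n\to h$ in $L^2$, and also in $B$ if $h\in B$.

The case $B=L^2$ gives the conclusion of [3, Proposition 3] without fourth moments and without introducing new complexity values.

These rearrangements push useful functions far down the list, which can ruin the bound $R_n(h)$. For convex constraints this can be avoided, provided that we may add functions to the dictionary.

*Proposition 4:* Let $\Gamma$ be a countable dense subset of $\mathcal F_b$, with complexity function $L$. Let $F_1,F_2,\ldots$ be closed convex subsets of $L^2$. There are a dictionary $\Gamma'$ with $\Gamma\subset\Gamma'\subset\mathcal F_b$, and a complexity function $L'$ with $L'\le L$ on $\Gamma$, whose estimator has the following property. For every response with $|Y|\le b$, almost surely $\|\hat h_n-h\|\to0$ and, for each $m$,

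$$\hat h_n\in F_m\iff h\in F_m\qquad\text{for all large }n.$$

The new index of resolvability satisfies $R_n'\le R_n$, so Barron's rate bound is kept. Under the uniform design, the $F_m$ may include all Sobolev balls with rational polynomial centers, rational radii, and exponents $q>1$ that are rational or infinite. The same estimator then converges in $W^{k,q}$, for rational $q>1$, whenever $h\in W^{k,q}$. It converges in $W^{k,\infty}$ whenever $h\in C^k$.

Convexity cannot be dropped, however large the original complexities are.

*Proposition 5:* Let $P_X$ be Lebesgue measure, and let $\Gamma$ and $L$ be as in Proposition 4. There is a norm compact set $F\subset\mathcal F_b$ with the following property. Suppose that a dictionary $\Gamma'$ and a complexity function $L'$ satisfy $R_n'(u)\le cR_n(u)$ for some constant $c$, all $n$, and all $u\in\mathcal F_b$. Then for some $h\in F$ and $Y=h(X)$, their estimator almost surely lies outside $F$ infinitely often.

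By Proposition 2, some minimum complexity estimator does decide membership in this $F$. Every such estimator must therefore lose an unbounded factor in resolvability.

## Appendix

Two elementary facts will be used repeatedly.

**(A)** If $h$ is in the closure of $\Gamma$, then almost surely no $f\ne h$ minimizes (2) for infinitely many $n$. Indeed, by the strong law, such an $f$ would satisfy $\|f-h\|\le\|g-h\|$ for all $g\in\Gamma$.

**(B)** Consider numbers $a+\sum_{m\ge1}3^{-m}\delta_m$, with $a$ an integer and $\delta_m\in\{0,1\}$. Two such numbers that differ by less than $3^{-m}/2$ have the same digits $\delta_1,\ldots,\delta_m$.

The counterexample is independent of the other results, so we give it first.

*Proof of Proposition 5:* Let $\xi_1,\xi_2,\ldots$ be the Rademacher functions, and put $\eta_k=\min(b,1)40^{-k}$. We choose integers $n_k$ and $N_k$ inductively. Given $N_1,\ldots,N_{k-1}$, take $n_k\ge k$ so large that

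$$R_{n_k}(s)\le4^{-k}\eta_k^2$$

for each of the finitely many sums $s=\sum_{j<k}\eta_j\xi_{i_j}$ with $i_j\le N_j$. Put $N_k=\lceil e^{n_k}\rceil$. The set

$$F=\Big\{\sum_{k\ge1}\eta_k\xi_{i_k}:1\le i_k\le N_k\Big\}$$

is compact, being a continuous image of a product of finite sets. Note that $\sum_{j>k}\eta_j=\eta_k/39$. Hence, if two index sequences differ somewhere in their first $k$ places, the two sums differ by at least $1.9\eta_k$ on a set of measure $1/2$.

Given $\Gamma'$ and $L'$, let

$$\Phi_k=\{f\in\Gamma'\cap F:L'(f)\le1.5\,n_k\eta_k^2\}.$$

By (1), $|\Phi_k|=O(e^{n_k/1000})$. So for all large $k$ we can choose $i_k\le N_k$ different from the $k$th index of every member of $\Phi_k$. Choose the remaining indices arbitrarily, and set $h=\sum_k\eta_k\xi_{i_k}$ and $Y=h(X)$.

For large $k$ and $f\in\Phi_k$, Hoeffding's inequality shows that $|f-h|\ge1.9\eta_k$ at no fewer than $0.45n_k$ of the first $n_k$ sample points, except with probability at most $e^{-n_k/200}$. These probabilities are summable over $f$ and $k$. Since $0.45(1.9)^2>1.5$, almost surely, for large $k$, criterion (2) at $n=n_k$ exceeds $1.5\eta_k^2$ on $\Phi_k$. On the rest of $\Gamma'\cap F$, the penalty alone exceeds this value.

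Now let $s_k=\sum_{j<k}\eta_j\xi_{i_j}$. Some $g_k\in\Gamma'$ satisfies

$$\|g_k-s_k\|^2+L'(g_k)/n_k\le c\,4^{-k}\eta_k^2.$$

By Markov's inequality and the Borel–Cantelli lemma, eventually $E_{n_k}(g_k(X)-s_k(X))^2\le2^{-k}\eta_k^2$. As $|h-s_k|\le(40/39)\eta_k$, the criterion at $g_k$ is at most $((40/39)^2+o(1))\eta_k^2$. Thus $\hat h_{n_k}\notin F$ for all large $k$. □

Three lemmas lead to Proposition 1. In them, $\Gamma$ is dense in $L^2$ and $L$ is a given complexity function. Closures are in the norm of $L^2$.

*Lemma 1:* Let $C:L^2\to[0,\infty)$ have weakly compact sublevel sets $\{C\le t\}$. For $u\in L^2$ and $k\ge1$, let $A_k(u)\subset\Gamma$ satisfy $u\in\overline{A_k(u)}$, with $u\in A_k(u)$ whenever $u\in\Gamma$. Then some rearrangement of $L$ has the following property. For every response, almost surely, $\|\hat h_n-h\|\to0$ and there are $k_n\to\infty$ and $u_n\in L^2$ such that

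$$\hat h_n\in A_{k_n}(u_n)\ \text{ for large }n,\qquad C(u_n)\to C(h).$$

*Proof:* By (1), the values of $L$, with multiplicity, can be sorted as $\ell_1\le\ell_2\le\cdots\to\infty$. We will list $\Gamma$ as $f_1,f_2,\ldots$ and give $f_j$ the complexity $\ell_j$. Choose $f_1$ arbitrarily. Stage $k$ appends some padding followed by a finite block $\Lambda_k$. The order within the block controls $C$. The padding delays the block until the sample is large, as in the method of sieves [11].

*The block.* Put $c(u)=\lceil kC(u)\rceil$. Call a pair $(f,u)$ admissible if

$$f\in A_k(u),\qquad\|f-u\|\le1/k,\qquad c(f)\ge c(u).$$

The set $\{v:c(v)\ge c(u)\}$ is open. So for every $u$ there are admissible pairs $(f,u)$ with $f$ arbitrarily near $u$.

Given an admissible $(f,u)$, the set $G=\{v:c(v)<c(u)\}$ is weakly compact and does not contain $f$. For each $v\in G$, choose an admissible $(g_v,v)$ with $\|g_v-v\|<\|f-v\|$. The function

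$$\Delta_v(w)=\|w-f\|^2-\|w-g_v\|^2$$

is affine and weakly continuous, and $\Delta_v(v)>0$. Therefore finitely many of the sets $\{w:\Delta_v(w)>\Delta_v(v)/2\}$ cover $G$. Call the corresponding pairs $(g_v,v)$ the children of $(f,u)$. If $G$ is empty, there are no children.

Let $g$ be the first unlisted member of $\Gamma$ in some fixed enumeration. Take the admissible pair $(g,g)$ and all its descendants. There are finitely many, since the nonnegative integer $c(u)$ decreases from parent to child. Sort these pairs by increasing $c(u)$. Delete each pair whose first entry is already listed or occurs in an earlier pair. The remaining first entries, in order, form $\Lambda_k$, and each $f\in\Lambda_k$ has a partner $u(f)$.

Let $S_k$ consist of $\Lambda_k$ and everything listed before stage $k$. Children come before their parents, so there is $\gamma_k\in(0,1/k]$ with this property: if $f\in\Lambda_k$ and $C(w)\le C(u(f))-1/k$, then some $f'\in S_k$ preceding $f$ satisfies

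$$\|w-f'\|^2\le\|w-f\|^2-\gamma_k.\tag{4}$$

*The padding.* For an integrable $W$, the maximal inequality for reversed martingales gives

$$P\Big(\sup_{n\ge N}|E_nW|\ge t\Big)\le E|E_NW|/t.\tag{5}$$

Let $W_f=f(X)^2-2Yf(X)$, so that $EW_f=\|f-h\|^2-\|h\|^2$. If $EY^2\le k$ and $\psi$ is a bounded function, then

$$E\big|(E_N-E)(Yf(X))\big|\le\sup|\psi|\sqrt{k/N}+2\sqrt k\,\|f-\psi\|.$$

Hence $E|(E_N-E)W_f|\to0$ uniformly over such responses. By (5), there is an integer $N_k$ such that, for every response with $EY^2\le k$, with probability at least $1-2^{-k}$,

$$|(E_n-E)W_f|<\gamma_k/2\qquad\text{for all }f\in S_k,\ n\ge N_k.\tag{6}$$

Append padding functions until the next available complexity is at least $kN_k$, and then append $\Lambda_k$. The $j$th padding function of the whole construction is any unlisted $z_j\in\Gamma\setminus\Lambda_k$ within distance $1$ of the constant function $j$. Density provides infinitely many candidates. Since $g\in\Lambda_k$, every member of $\Gamma$ is eventually listed.

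*Convergence.* Fix a response. The following assertions hold almost surely. First, (6) holds for all large $k$. Second, comparison with $f_1$ bounds the minimum of (2), for all $n$, by a finite random $M$. In particular, $E_n\hat h_n(X)^2$ is bounded. Third, (5) gives

$$P\Big(\sup_nE_n(z_j(X)-j)^2\ge j^2/4\Big)\le4/j^2,$$

so $\inf_nE_nz_j(X)^2\ge j^2/4$ for all large $j$. Thus only finitely many padding functions are ever selected.

If $\hat h_n=h$, take $u_n=h$ and $k_n=n$. Along the other $n$, fact (A) shows that eventually $\hat h_n\in\Lambda_{k_n}$, with $k_n\to\infty$. For these $n$, take $u_n=u(\hat h_n)$.

The complexity of $\hat h_n$ lies between $k_nN_{k_n}$ and $Mn$, so eventually $n\ge N_{k_n}$. Any $f'\in S_{k_n}$ preceding $\hat h_n$ has no larger complexity, and hence no smaller empirical error. By (6),

$$\|\hat h_n-h\|^2<\|f'-h\|^2+\gamma_{k_n}.\tag{7}$$

Every fixed $f'\in\Gamma$ eventually qualifies. Therefore $\hat h_n\to h$, and so $u_n\to h$. Comparing (7) with (4) at $w=h$ gives $C(u_n)<C(h)+1/k_n$. Since $C$ is lower semicontinuous, $C(u_n)\to C(h)$. □

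To extract a function $C$ from a competing estimator, we examine that estimator on integer-valued responses. Such a response is described by the sequence $p=(p_j)_{j\in\mathbb Z}$, where $p_j(x)=P(Y=j|X=x)$. Let $\mathcal P$ be the set of these sequences, with the topology of coordinatewise weak convergence in $L^2$. Write $P_p$ and $E_p$ for probability and expectation under $p$, and put

$$\mathcal P_r=\{p:E_pY^2\le r\},\qquad\pi(p)=\sum_jjp_j.$$

Thus $\pi(p)$ is the regression under $p$.

*Lemma 2:* The map $\pi$ takes $\mathcal P$ onto $L^2$. Each $\mathcal P_r$ is compact and metrizable. On $\mathcal P_r$, the map $\pi$ is continuous into the weak topology, and $p\mapsto P_p(A)$ is continuous for every Borel event $A$ depending on finitely many observations.

*Proof:* Unbiased random rounding of $u(X)$ to an adjacent integer gives a response with regression $u$, so $\pi$ is onto.

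The sequences with $0\le p_j\le1$ form a compact metrizable space. Within it, $\mathcal P_r$ is defined by the closed conditions

$$\sum_{|j|\le J}p_j\le1,\qquad\sum_{|j|\le J}Ep_j(X)\ge1-\frac r{J^2},\qquad\sum_{|j|\le J}j^2Ep_j(X)\le r,$$

for $J=1,2,\ldots$. For bounded $\psi$, the series $\langle\pi(p),\psi\rangle=\sum_jj\langle p_j,\psi\rangle$ converges uniformly on $\mathcal P_r$. Together with $\|\pi(p)\|^2\le r$, this gives weak continuity.

Finally, if $A$ depends on $n$ observations, then

$$P_p(A)=\sum_{j_1,\ldots,j_n}\int 1_A(x_1,j_1,\ldots,x_n,j_n)\prod_{i=1}^np_{j_i}(x_i)\,dP_X^n.$$

Each product is weakly continuous in $p$, as an element of $L^2(P_X^n)$. Indeed, it is bounded by $1$, and continuity is clear against product test functions, whose span is dense. The terms with $\max_i|j_i|>J$ total at most $nr/J^2$, so the series converges uniformly. □

*Lemma 3:* For $m\ge1$, let $U_m\subset\Gamma$, and let $K_m\subset\mathcal P$ meet each $\mathcal P_r$ in a closed set. Assume that

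i) $\pi(\bigcap_{m\in I}K_m)\subset\overline{\bigcap_{m\in I}U_m}$ for every nonempty finite $I$;

ii) $\Gamma\cap\pi(K_m)\subset U_m$ for every $m$.

Then there are a rearrangement of $L$ and, for each $u\in L^2$, a law $p^u\in\pi^{-1}(u)$, with the following property. For every response, almost surely $\|\hat h_n-h\|\to0$, and $\hat h_n$ is eventually in $U_m$ for each $m$ with $p^h\in K_m$.

*Proof:* Define

$$\theta(p)=\lceil E_pY^2\rceil+\sum_{m\ge1}3^{-m}1\{p\notin K_m\}.$$

This function is lower semicontinuous on each $\mathcal P_r$, and $\{\theta\le t\}\subset\mathcal P_t$. Its sublevel sets are therefore compact. By Lemma 2, it attains its minimum over $\pi^{-1}(u)$ at some $p^u$. Put $C(u)=\theta(p^u)$. Then $\{C\le t\}=\pi(\{\theta\le t\})$ is weakly compact.

Let $A_k(u)$ be the intersection of the $U_m$ with $m\le k$ and $p^u\in K_m$, or $\Gamma$ if there are none. By i) and ii), Lemma 1 applies and gives $\theta(p^{u_n})\to\theta(p^h)$. If $p^h\in K_m$, then (B) shows that eventually $p^{u_n}\in K_m$. For large $n$ we then have $\hat h_n\in A_{k_n}(u_n)\subset U_m$. □

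*Remark:* The law $p^h$ is usually not the law of the data. It only has the same regression. This is why the competitor must be consistent for every response.

*Proof of Proposition 1:* List as $V_1,V_2,\ldots$ the balls $\{f\in\Gamma:\rho_i(f,g)\le q\}$, where $i\ge1$, $g\in\Gamma$, and $q>0$ is rational. We apply Lemma 3 to the countably many pairs

$$K_{j,N}=\{p:P_p(\tilde h_n\in V_j)\ge1-3^{-j}\text{ for all }n\ge N\},\qquad U_{j,N}=V_j.$$

Lemma 2 gives the required closedness.

Suppose that $p$ belongs to each of finitely many $K_{j,N}$. For large $n$, with $P_p$-probability at least $1-\sum_j3^{-j}=1/2$, the estimate $\tilde h_n$ lies in all the corresponding $V_j$. Since $\tilde h_n\to\pi(p)$ in $L^2$, in probability, condition i) follows.

Suppose that $p\in K_{j,N}$ and $\pi(p)\in\Gamma$. Then $\pi(p)$ belongs to every $\mathcal H_i$, so $\tilde h_n$ converges to it in the pseudometric that defines $V_j$. As $V_j$ is a closed ball, $\pi(p)\in V_j$. This is ii).

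Now let $h\in\mathcal H_i$, and let $q>0$ be rational. By (3), some $g\in\Gamma$ has $\rho_i(g,h)<q$. Let $V_j$ be the $\rho_i$-ball of radius $q$ about $g$. Applying (3) under $p^h$ shows that $p^h\in K_{j,N}$ for some $N$. Hence, for any response with regression $h$, almost surely $\hat h_n\in V_j$ eventually, and then $\rho_i(\hat h_n,h)\le2q$. □

*Proof of the Corollary:* It suffices to exhibit a competitor. Let $\phi$ be a smooth probability density with compact support in $(0,1)$. The kernel estimator

$$x\mapsto E_n\big[Y\epsilon^{-1}\phi\big((X-(1-\epsilon)x)/\epsilon\big)\big]$$

has mean $Q_\epsilon h(x)=\int h((1-\epsilon)x+\epsilon t)\phi(t)\,dt$. On each space in question, $Q_\epsilon$ has norm at most $(1-\epsilon)^{-1}$. Also, $Q_\epsilon f\to f$ for each polynomial $f$ as $\epsilon\to0$. By density, $Q_\epsilon h\to h$ in each of these spaces that contains $h$.

The estimator's mean squared deviation from $Q_\epsilon h$ in $W^{k+1,2}$ is $O(\epsilon^{-2k-4}/n)$, and this norm dominates those of $C^k$ and $W^{k,q}$. Take $\epsilon=1/\log(n+2)$. Let $\tilde h_n$ be the first rational polynomial, in a fixed enumeration, within $1/n$ of the kernel estimator in $C^n$. Proposition 1 now applies. □

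*Lemma 4:* Let $T$ map $\mathcal H\subset L^2$ into a separable metric space $(Z,d)$. Suppose that estimators $T_n$ converge to $T(h)$ in probability for every response with $h\in\mathcal H$. Then, for each open $O\subset Z$, the set $T^{-1}(O)$ is the intersection of $\mathcal H$ with a countable union of weakly compact sets.

*Proof:* Let $O_k=\{z:d(z,Z\setminus O)\ge1/k\}$. By Lemma 2, the sets

$$F_{r,k,N}=\pi\big(\{p\in\mathcal P_r:P_p(T_n\in O_k)\ge1/2\text{ for all }n\ge N\}\big)$$

are weakly compact. If $u\in\mathcal H\cap F_{r,k,N}$, consistency gives $T(u)\in O_k\subset O$, since $O_k$ is closed. Conversely, if $T(u)\in O$, then $T(u)$ is interior to some $O_k$. Consistency under any $p\in\pi^{-1}(u)$ then gives $u\in F_{r,k,N}$ for some integers $r$ and $N$. □

*Proof of Proposition 2:* Clearly c) implies a), and Lemma 4 shows that a) implies b).

Assume b). For each $O$ in a countable base of $Z$, write $T^{-1}(O)$ as a countable union of weakly compact sets $F$. Apply Lemma 3 to all the resulting pairs

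$$K=\pi^{-1}(F),\qquad U=\Gamma\cap T^{-1}(O).$$

Condition ii) is immediate. Condition i) follows from the density assumption, since a finite intersection of the sets $O$ is open. Thus $T(\hat h_n)$ is eventually in each basic neighborhood of $T(h)$. □

*Proof of Proposition 3:* Again c) implies a). Assume a), and apply Lemma 4 to the identity map of $B$ and its open balls of integer radius about the origin. We find that $B$ is covered by countably many weakly compact sets $F\subset L^2$, each with $F\cap B$ bounded in $B$. Each $F\cap B$ is closed in $B$. By Baire's theorem, one of them contains a ball $g+rD$ with $r>0$. Taking closures in $L^2$ gives $g+r(\overline D\cap B)\subset F\cap B$, which proves b).

Assume b), say $\overline D\cap B\subset cD$. The set $\overline D$ is closed and convex, and hence weakly closed. For $g\in\Gamma$ and rational $r>0$, use the pair

$$K=\pi^{-1}(g+r\overline D),\qquad U=\Gamma\cap(g+3crD)$$

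in Lemma 3. Condition ii) is immediate.

For i), let $u$ belong to finitely many sets $g_m+r_m\overline D$, and let $g_0+r_0\overline D$ be one of smallest radius. Since $\Gamma$ is dense in $B$, we can approximate $u$ in $L^2$ by functions $f\in\Gamma\cap(g_0+r_0D)$. Each of these satisfies

$$f-g_m=(f-g_0)+(g_0-u)+(u-g_m)\in3r_m\overline D\cap B\subset3cr_mD.$$

This proves i).

Given $h\in B$ and a rational $r>0$, choose $g\in\Gamma$ with $h\in g+rD$. Lemma 3 gives $\|\hat h_n-h\|_B\le(3c+1)r$ eventually, almost surely. □

*Proof of Proposition 4:* As in [3, Proposition 3], we multiply a base complexity by a factor that reflects the behavior of the function. Here the factor lies between $1/2$ and $1$.

Replace each $F_m$ by $F_m\cap\mathcal F_b$. Let $\Pi_1,\Pi_2,\ldots$ list the nearest-point projections onto $\mathcal F_b$ and onto the nonempty finite intersections of the $F_m$, with repetitions allowed. For a possibly empty word $w=(j_1,\ldots,j_s)$, put $\Pi_w=\Pi_{j_s}\cdots\Pi_{j_1}$ and $|w|=j_1+\cdots+j_s$. Let $\Gamma'$ consist of all $\Pi_wf$ with $f\in\Gamma$, and define

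$$L_0(g)=\min\{L(f)+|w|^2:g=\Pi_wf\},$$

$$C(g)=\tfrac12+\sum_{m\ge1}3^{-m}1\{g\notin F_m\},\qquad L'(g)=\lceil C(g)L_0(g)\rceil.$$

At most $2^t$ words have $|w|=t$, so $L_0$ satisfies (1). Since $L_0/2\le L'\le L_0$, so does $L'$, and $L'\le L$ on $\Gamma$. Appending a letter to a word shows that

$$L_0(\Pi_jg)\le\big(\sqrt{L_0(g)}+j\big)^2.\tag{8}$$

Fix a response with $|Y|\le b$. Let $\Pi$ be the projection onto a closed convex subset of $\mathcal F_b$ containing $h$. For $g\in\Gamma'$, put

$$W=(Y-g(X))^2-(Y-(\Pi g)(X))^2.$$

The projection inequality gives $EW\ge\|g-\Pi g\|^2$. Also $|W|\le4b^2$ and $EW^2\le16b^2\|g-\Pi g\|^2$. Take $a=1/(32b^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$Ee^{-aW}\le1-aEW/2\le e^{-aEW/2}.$$

Thus $\exp\{-an(E_nW-EW/2)\}$ is a nonnegative supermartingale starting at $1$. For fixed $\epsilon>0$, its maximal inequality shows that

$$E_nW>\tfrac12\|g-\Pi g\|^2-\epsilon L_0(g)/n\qquad\text{for all }n,\tag{9}$$

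except with probability at most $e^{-a\epsilon L_0(g)}$. By (1) and the Borel–Cantelli lemma, almost surely (9) holds for all but finitely many $g$.

Only those $n$ with $\hat h_n\ne h$ need attention. Along them $L_0(\hat h_n)\to\infty$, by (A), so (9) eventually applies to $g=\hat h_n$.

First let $\Pi$ project onto $\{h\}$, and take $\epsilon=1/2$. For any fixed $f\in\Gamma$ and large $n$, minimality of $\hat h_n$ gives

$$\tfrac12\|\hat h_n-h\|^2\le L'(f)/n+E_n\big[(Y-f(X))^2-(Y-h(X))^2\big].$$

The right side tends to $\|f-h\|^2$, so $\hat h_n\to h$ in $L^2$. Since the $F_m$ are closed, $\liminf C(\hat h_n)\ge C(h)$.

Next fix $m$. Let $\Pi=\Pi_j$ project onto the intersection of $\mathcal F_b$ with those of $F_1,\ldots,F_m$ that contain $h$. Then $C(\Pi_jg)\le C(h)+3^{-m}$ for every $g$. Take $\epsilon=3^{-m}$ and $g=\hat h_n$. Minimality and (9) give $L'(g)\le L'(\Pi_jg)+3^{-m}L_0(g)$ for large $n$. By (8),

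$$C(g)L_0(g)\le(C(h)+3^{-m})\big(\sqrt{L_0(g)}+j\big)^2+1+3^{-m}L_0(g).$$

Dividing by $L_0(g)$, we obtain $\limsup C(\hat h_n)\le C(h)+2\cdot3^{-m}$. This holds almost surely for every $m$, so $C(\hat h_n)\to C(h)$. Fact (B), applied to $C-1/2$, completes the proof. □

## References

[1] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1034–1054, 1991.

[2] A. R. Barron, "Complexity regularization with application to artificial neural networks," in *Nonparametric Functional Estimation and Related Topics*, G. Roussas, Ed. Kluwer, 1991.

[3] Z. Chi and S. Geman, "On the consistency of minimum complexity nonparametric estimation," *IEEE Trans. Inform. Theory*, vol. 44, pp. 1968–1973, 1998.

[4] L. Le Cam and L. Schwartz, "A necessary and sufficient condition for the existence of consistent estimates," *Ann. Math. Statist.*, vol. 31, pp. 140–150, 1960.

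[5] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, pp. 106–117, 1994.

[6] M. Ermakov, "On consistent hypothesis testing," arXiv:1403.6296.

[7] P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij, "Topological criteria for hypothesis testing with finite-precision measurements," arXiv:2601.13946.

[8] V. A. Vinokurov, L. V. Gladun, and A. N. Plichko, "Norming subspaces of a conjugate space and regularizability of inverse operators," *Soviet Math. (Iz. VUZ)*, vol. 29, no. 6, pp. 1–10, 1985.

[9] U. B. Darji and M. J. Evans, "Recovering Baire 1 functions," *Mathematika*, vol. 42, pp. 43–48, 1995.

[10] D. Lecomte, "How can we recover Baire class one functions?" *Mathematika*, vol. 50, pp. 171–198, 2003.

[11] S. Geman and C.-R. Hwang, "Nonparametric maximum likelihood estimation by the method of sieves," *Ann. Statist.*, vol. 10, pp. 401–414, 1982.
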